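# Exact convex relaxation and pulse-width modulation in long-horizon switching control for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking of a time-independent target over the whole horizon by the heat equation with one continuous-or-off actuator. The control cost is quadratic and time-independent, and the switch carries a total variation penalty. Without any linearization, we show that the time-periodic problem reduces exactly to a convex problem in two variables, duty cycle and frequency. The only integrality condition left is that the number of cycles is an integer. Every minimizer that switches repeats one pulse at equal distances. For the initial value problem we identify a critical penalty weight. Above it, the number of switchings stays bounded as the horizon $T$ grows. Below it, every global minimizer follows a periodic orbit up to exponentially decaying boundary layers. The on- and off-times of this orbit differ by $O(1/T)$ from those given by the convex problem, and the optimal value is affine in $T$ up to $O(1/T)$. Both rates are attained for suitable initial and terminal data. The results hold on any bounded domain and need no smallness assumption.

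**Mathematics Subject Classification.** 35K05, 49K20, 49N20, 90C11, 90C25.

**Keywords and phrases:** Heat equation, mixed-integer optimal control, exact relaxation, total variation, turnpike property.

## Introduction

Heaters, pumps and compressors often have a minimal load, and each start causes wear. If the demand lies below the minimal load, the device has to cycle. The usual practice is pulse-width modulation, where one pulse is repeated with a fixed duty cycle and a fixed frequency. An optimal control model allows every switching pattern, so it is natural to ask whether an irregular pattern can do better, and how the best one can be found.

Mixed-integer control problems for partial differential equations are mostly approached by relaxation. Sum-up rounding approximates the value of the relaxed problem, but it needs more and more switchings [1]. With a total variation penalty, trust-region methods yield stationary points [2]. Buchheim, Grütering and Meyer describe the convex hull of the admissible switchings for parabolic tracking problems [3] and close the remaining gap to any tolerance by branch-and-bound [4]. Bock de Barillas, Hante and Hintermüller [5] study the continuous-or-off mechanism for the heat equation. They show that replacing $v\in\{0,1\}$ by $v\in[0,1]$ is exact once the tracking term has been linearized, and they propose to solve a sequence of such subproblems. This leaves open whether the nonlinear problem has an exact convex relaxation, and what its global minimizers look like.

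For long horizons, the second question belongs to turnpike theory. The turnpike theorems for mixed-integer problems in [6, 7] concern steady states, at which the integer control does not switch. The periodic turnpikes in [8, 9] inherit their period from periodic data. Rates of order $1/T$ appear in [10] for problems with a drifting state variable.

We answer both questions for the control mechanism of [5] with time-independent data and a tracking term that extends over the whole horizon, as in [3, 4]. The cost in [5] tracks only the final state, and that case is not covered here. In our setting, whenever switching pays off in the long run, the relaxation $v\in[0,1]$ has a gap proportional to $T$. We relax the number of cycles instead and obtain the following results.

- The time-periodic problem is a convex problem in duty cycle and frequency, with one integrality condition on the frequency. All minimizers that switch are pulse-width modulations (Theorems 3.2 and 3.4). Dwell-time and switching bounds become linear constraints.
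- Below a critical penalty weight, the convex problem also describes all global minimizers of the initial value problem for large $T$ (Theorem 4.5). They settle on a periodic orbit although the data are constant. Its period is detuned by $O(1/T)$, and this cannot be improved in general (Theorem 4.6).

The closest earlier work comes from statistical mechanics. Giuliani, Lebowitz and Lieb [11], building on [12, 13], proved that $\pm1$-valued ground states are periodic if an interface energy competes with a completely monotone interaction. For an actuator with a fixed amplitude, eliminating the state gives such an energy, and Theorem 3.2 is then in substance their theorem. Their proof treats each exponential in the kernel separately by an explicit formula. This is not possible for continuous-or-off controls, because the optimal amplitude couples all eigenmodes nonlinearly. We use a multiplier that is the same at all switching times, in the spirit of the linear storage functions in [14]. The key fact is that the resulting cost of an arc is convex in its length. For the initial value problem we combine this with the hole-filling technique of elliptic regularity theory [15].

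Section 1 states the problem and a basic inequality. Section 2 treats a single arc. The exact relaxation is proved in Section 3 and the turnpike theorem in Section 4. Section 5 contains concluding comments.

## 1. Problem formulation and preliminary results

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\omega\subset\Omega$ have positive measure. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $H=L^2(\Omega)$. We consider

$$
\begin{aligned}
\min\ &\int_0^T\Big(\tfrac12\|y(t)-y_d\|^2+v(t)\,\ell(u(t))\Big)dt+\beta\,\mathrm{TV}(v)+\tfrac\kappa2\|y(T)-y_T\|^2\\
\text{s.t. }&\partial_ty-a\Delta y=v(t)\chi_\omega u(t)\ \text{ in }(0,T)\times\Omega,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\\
&y(0)=y_0,\qquad u(t)\in[u_a,u_b],\qquad v\in \mathrm{BV}(0,T;\{0,1\}).
\end{aligned}\tag{1.1}
$$

Here $\ell(u)=\frac\alpha2|u-u_{\rm ref}|^2$, and the data are $a,\alpha,\beta>0$, $\kappa\ge0$, $0<u_a\le u_b$, $u_{\rm ref}\in\mathbb R$ and $y_0,y_d,y_T\in H$. The input $uv$ takes values in $\{0\}\cup[u_a,u_b]$ and vanishes exactly where $v=0$. We disregard the values of $u$ there.

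In the *periodic problem*, the initial condition is replaced by $y(0)=y(T)$, the terminal cost is dropped, and the jumps of $v$ are counted on $\mathbb R/T\mathbb Z$. The two optimal values are denoted by $\mathrm{val}(T)$ and $\mathrm{val}_{\rm per}(T)$. Both are attained. Indeed, along a subsequence of a minimizing sequence, $v$ converges in $L^1$, while $u$, $uv$ and $y$ converge weakly, and the cost is lower semicontinuous under this convergence.

We use the following notation.

1. We set $b=\chi_\omega$ and let $\Lambda=-a\Delta$ be the self-adjoint Dirichlet realization. It has domain $D$, form domain $V=H^1_0(\Omega)$ and smallest eigenvalue $\lambda>0$. The semigroup $S(t)=e^{-t\Lambda}$ has norm $e^{-\lambda t}$ and is Lipschitz in operator norm on $[\delta,\infty)$ for each $\delta>0$.
2. For a bounded interval $I$, let $X(I)=H^1(I;H)\cap L^2(I;D)$. This space embeds continuously into $C(\bar I;V)$, and every $c\in V$ is a trace.
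3. A *process* is a triple $(y,u,v)$ that satisfies the state equation in the weak sense and the control constraints. An *arc* is a maximal interval on which $v$ equals a constant $i\in\{0,1\}$, called its *mode*. We write $J(I)=\int_I(\frac12\|y-y_d\|^2+v\ell(u))\,dt$.

Every process satisfies $\|y(t)\|\le e^{-\lambda t}\|y(0)\|+u_b\|b\|/\lambda$. For $\psi\in H$ we define

$$\sigma(\psi)=\max_{u\in[u_a,u_b]}\{-u(b,\psi)-\ell(u)\},\qquad \Pi(\psi)=\mathrm{Proj}_{[u_a,u_b]}\big(u_{\rm ref}-(b,\psi)/\alpha\big).$$

The maximum is attained at $\Pi(\psi)$, and

$$u(b,\psi)+\ell(u)\ge-\sigma(\psi)+\tfrac\alpha2|u-\Pi(\psi)|^2,\qquad u\in[u_a,u_b].\tag{1.2}$$

The function $\sigma$ is convex, and its gradient $-\Pi(\psi)b$ is Lipschitz with constant $M=\|b\|^2/\alpha$. To each mode we assign a potential on $D$ and an action on $X(I)$,

$$U_i(\psi)=\tfrac12\|\Lambda\psi\|^2+(y_d,\Lambda\psi)+i\,\sigma(\psi),\qquad \mathcal A_i(\psi;I)=\int_I\Big(\tfrac12\|\psi'\|^2+U_i(\psi)\Big)dt .$$

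For $\psi,\xi\in D$ we have

$$\tfrac12\|\Lambda\xi\|^2\le U_i(\psi+\xi)-U_i(\psi)-U_i'(\psi)\xi\le\tfrac12\|\Lambda\xi\|^2+\tfrac M2\|\xi\|^2.\tag{1.3}$$

Extended by $+\infty$, the function $U_i$ is lower semicontinuous on $H$, since its sublevel sets are weakly compact in $D$.

**Lemma 1.1.** *Let $(y,u,v)$ be a process with $v\equiv i$ on $I=(t,t')$, and let $\psi\in X(I)$ satisfy $\psi(t)=\psi(t')=c$. Then*

$$J(I)+(c,y(t')-y(t))\ge-\mathcal A_i(\psi;I)+\frac{i\alpha}2\int_I|u-\Pi(\psi)|^2\,ds.\tag{1.4}$$

*Equality holds if $y=y_d+\Lambda\psi-\psi'$ and $u=\Pi(\psi)$.*

*Proof.* With $\zeta=\Lambda\psi-\psi'$ we have $\frac12\|y-y_d\|^2\ge(y-y_d,\zeta)-\frac12\|\zeta\|^2$, with equality for $y=y_d+\zeta$. The state equation gives

$$\int_I(y,\zeta)\,ds=\int_I i\,u\,(b,\psi)\,ds-(c,y(t')-y(t)).$$

The integrals of $(y_d,\psi')$ and $(\Lambda\psi,\psi')$ vanish because $\psi(t)=\psi(t')$. Now apply (1.2). □

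Let $\bar\psi_i$ be the minimizer of $U_i$, and set

$$\rho_i=-U_i(\bar\psi_i),\qquad \rho_{\rm s}=\min\{\rho_0,\rho_1\}.$$

The equation $U_i'(\bar\psi_i)=0$ says that $\bar y_i:=y_d+\Lambda\bar\psi_i$ equals $i\,\Pi(\bar\psi_i)\Lambda^{-1}b$. So $\bar y_i$ is a steady state in mode $i$, with $\bar y_0=0$ and $\bar y_1\ne0$. Taking $\psi\equiv\bar\psi_i$ in Lemma 1.1, we get

$$J(I)+(\bar\psi_i,y(t')-y(t))\ge\rho_i|I|\tag{1.5}$$

whenever $v\equiv i$ on $I$, with equality at this steady state. Hence $\rho_i$ is the best stationary cost rate in mode $i$.

## 2. The problem on a single arc

For $L>0$ and $c\in V$ we consider the strongly convex problem

$$s_i(L,c)=\min\{\mathcal A_i(\psi;(0,L)):\ \psi\in X(0,L),\ \psi(0)=c\}.\tag{2.1}$$

The endpoint $\psi(L)$ is free. This makes the value concave in $L$.

**Lemma 2.1.** *Let $\psi$ solve (2.1). There is a constant $E$ such that $U_i(\psi)-\frac12\|\psi'\|^2=E$ almost everywhere and $U_i(\psi(L))\le E$. Moreover,*

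$$s_i(L',c)\le s_i(L,c)+E\,(L'-L)\qquad\text{for all }L'>0,\tag{2.2}$$

*so $s_i(\cdot,c)$ is concave. If $c\ne\bar\psi_i$, then $E>-\rho_i$.*

*Proof.* We omit the index $i$. Let $f\in L^\infty(0,L)$ have mean zero. For small $|\varepsilon|$, the change of time $t\mapsto\int_0^t(1+\varepsilon f)$ turns $\psi$ into a competitor with action

$$\int_0^L\Big(\frac{\|\psi'\|^2}{2(1+\varepsilon f)}+(1+\varepsilon f)U(\psi)\Big)dt .$$

Its derivative at $\varepsilon=0$ vanishes for all such $f$. This gives the constant $E$.

For almost every $\tau$ we may compare $\psi$ with the stopped path $\psi(\min\{t,\tau\})$. This yields

$$\int_\tau^L(E+\|\psi'\|^2)\,dt\le(L-\tau)\big(E+\tfrac12\|\psi'(\tau)\|^2\big).$$

Thus the essential infimum of $\|\psi'\|^2$ on any interval $(L-\delta,L)$ is at least twice itself, and so it is zero. Hence $U(\psi(\tau_n))\to E$ for some sequence $\tau_n\to L$, and lower semicontinuity gives $U(\psi(L))\le E$.

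For $L'>L$, we obtain (2.2) by continuing $\psi$ with the constant $\psi(L)$. For $L'<L$ we restrict $\psi$ to $(0,L')$ and use that the integrand is at least $E$.

Finally, $E\ge U(\psi(L))\ge U(\bar\psi)$. Suppose that $E=U(\bar\psi)$ and $c\ne\bar\psi$. We use logarithmic convexity, as in [16]. Put $\zeta=\psi-\bar\psi$ and $g=\|\zeta\|^2$. Then $g(0)>0$ and $g(L)=0$. By (1.3),

$$\|\zeta'\|^2=2\big(U(\psi)-U(\bar\psi)\big)\le\|\Lambda\zeta\|^2+Mg,\qquad U'(\psi)\zeta\ge\|\Lambda\zeta\|^2 .$$

Testing the Euler–Lagrange equation with $\chi\zeta$, $\chi\in C_c^\infty(0,L)$, shows that $g\in W^{2,1}(0,L)$ and

$$g''=2\|\zeta'\|^2+2U'(\psi)\zeta\ge4\|\zeta'\|^2-2Mg .$$

Since $(g')^2\le4g\|\zeta'\|^2$, the function $\log g+Mt^2$ is convex up to the first zero of $g$. A convex function on a bounded interval is bounded below. This is a contradiction. □

For $r>0$ we set $e_i(r,c)=-2s_i(r/2,c)$. Let $\psi_{i,r,c}\in X(0,r)$ be the solution of (2.1) for $L=r/2$, extended by reflection at $r/2$. It equals $c$ at both ends, and its action is $-e_i(r,c)$. So Lemma 1.1 makes $e_i(r,c)$ a lower bound for the cost of an arc of length $r$, up to a boundary term. We write $q(x)=\min\{x^2,|x|\}$.

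**Theorem 2.2.** *Let $r>0$, $c\in V\setminus\{\bar\psi_i\}$ and $\mu=-E$, where $E$ belongs to $L=r/2$ in Lemma 2.1. There is $\gamma>0$ such that*

$$e_i(r',c)\ge e_i(r,c)+\mu\,(r'-r)+\gamma\,q(r'-r)\qquad\text{for all }r'>0 .\tag{2.3}$$

*The constant $\gamma$ can be chosen uniformly as long as $r$, $1/r$, $1/(\rho_i-\mu)$ and the norm of $\psi_{i,r,c}$ in $X(0,r)$ stay bounded.*

*Proof.* Let $\psi$ solve (2.1). Put $g_0=E+\rho_i>0$ and $\xi(t)=\frac tL(\psi(t)-\bar\psi_i)$. Since $\xi(0)=0$, optimality and (1.3) give

$$\mathcal A_i(\psi\pm\varepsilon\xi;(0,L))\le s_i(L,c)+Q\varepsilon^2,\qquad Q=\tfrac12\int_0^L\big(\|\xi'\|^2+\|\Lambda\xi\|^2+M\|\xi\|^2\big)dt .$$

Let $0\le\varepsilon\le1$ and $|\delta|\le L/2$. If $\delta>0$, we continue $\psi-\varepsilon\xi$ to $(0,L+\delta)$ by its end value $(1-\varepsilon)\psi(L)+\varepsilon\bar\psi_i$. By convexity, $U_i\le E-\varepsilon g_0$ at this point.

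If $\delta<0$, we restrict $\psi+\varepsilon\xi$ to $(0,L+\delta)$. On the discarded interval, convexity gives

$$U_i(\psi+\varepsilon\xi)\ge U_i(\psi)+\varepsilon\tfrac tL\big(U_i(\psi)+\rho_i\big)\ge E+\tfrac12\varepsilon g_0 .$$

In both cases,

$$s_i(L+\delta,c)\le s_i(L,c)+E\delta+Q\varepsilon^2-\tfrac12\varepsilon g_0|\delta| .$$

We choose $\varepsilon=\vartheta|\delta|$ with $\vartheta=\min\{g_0/(4Q),2/L\}$. The last two terms then sum to at most $-g_0\vartheta\delta^2/4$. By concavity, for all $\delta>-L$,

$$s_i(L+\delta,c)\le s_i(L,c)+E\delta-\tfrac14g_0\vartheta\,|\delta|\min\{|\delta|,L/2\}.$$

This implies (2.3) with $\gamma=\frac18g_0\vartheta\min\{1,L\}$. □

## 3. Exactness for the periodic problem

Let $h=(h_0,h_1)\in(0,\infty)^2$ be a pair of off- and on-times, with period $p(h)=h_0+h_1$. We define

$$F(h)=\max_{c\in V}\big\{e_0(h_0,c)+e_1(h_1,c)\big\}=-2\min_{\psi}\Big\{\mathcal A_0\big(\psi;(-\tfrac{h_0}2,0)\big)+\mathcal A_1\big(\psi;(0,\tfrac{h_1}2)\big)\Big\},\tag{3.1}$$

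where $\psi$ ranges over $X(-h_0/2,h_1/2)$. We extend the unique minimizer by repeated reflection at the endpoints to a $p(h)$-periodic function $\psi_h$, and put $c_h=\psi_h(0)$. On $(0,h_1)$ and $(-h_0,0)$ it coincides with $\psi_{1,h_1,c_h}$ and with a translate of $\psi_{0,h_0,c_h}$, respectively.

Let $v_h$ be $p(h)$-periodic, equal to $1$ on $(0,h_1)$ and to $0$ on $(-h_0,0)$. Set

$$u_h=\Pi(\psi_h),\qquad y_h=y_d+\Lambda\psi_h-\psi_h' .$$

We call $(y_h,u_h,v_h)$ the *$h$-cycle* and $w^h=u_h\chi_{(0,h_1)}$ its *pulse*.

**Lemma 3.1.**

*a) The $h$-cycle is a periodic process with $J((0,p(h)))=F(h)$.*

*b) Let $K\subset(0,\infty)^2$ be compact. The maps $h\mapsto c_h\in V$, $h\mapsto z_h:=y_h(0)\in H$ and $h\mapsto w^h\in L^1(0,\infty)$ are Lipschitz on $K$. The pulses have uniformly bounded variation, and*

$$\|\Pi(\psi_{1,r,c_h})\chi_{(0,r)}-w^h\|_{L^1}\le C|r-h_1|,\qquad r>0,\ h\in K.\tag{3.2}$$

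*c) The function $F$ is strictly convex and has a locally Lipschitz gradient. There is $\gamma=\gamma(K)>0$ such that, for $h\in K$, every process with $v\equiv i$ on $I=(t,t+r)$ satisfies*

$$
\begin{aligned}
J(I)+(c_h,y(t+r)-y(t))\ge{}& e_i(h_i,c_h)+\partial_iF(h)(r-h_i)+\gamma\,q(r-h_i)\\
&+\tfrac{i\alpha}2\|u(t+\cdot)-\Pi(\psi_{i,r,c_h})\|^2_{L^2(0,r)}.
\end{aligned}\tag{3.3}
$$

*Proof.* a) Both $\psi_h$ and $v_h$ are even about $h_1/2$. Split a periodic test function $\xi$ into its even and odd parts about this point. The Euler–Lagrange equation of (3.1) then gives, with integrals over one period,

$$\int\big((\psi_h',\xi')+(y_d+\Lambda\psi_h,\Lambda\xi)\big)dt=\int u_hv_h\,(b,\xi)\,dt .$$

The left-hand side equals $\int(y_h,\Lambda\xi-\xi')\,dt$, since the two integrands differ by the derivative of $(y_d,\xi)+(\Lambda^{1/2}\psi_h,\Lambda^{1/2}\xi)$. Testing with eigenfunctions of $\Lambda$ times scalar periodic functions shows that $y_h$ is the periodic solution of the state equation. Equality holds in (1.4) on both arcs, so the cost per period is $F(h)$.

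b) We rescale the two intervals in (3.1) to $I_0=(-1,0)$ and $I_1=(0,1)$. The functional becomes

$$\sum_{i=0}^1\int_{I_i}\Big(\frac1{h_i}\|\psi'\|^2+\frac{h_i}2U_i(\psi)\Big)dt.$$

It is strongly convex on $X(-1,1)$, uniformly for $h\in K$. Its derivative is Lipschitz in $h$ on bounded sets. So its minimizer $\tilde\psi_h\in X(-1,1)$ is Lipschitz in $h$, and so is $c_h$. For the same reason, the rescaled function $\psi_{1,r,c_h}$ is Lipschitz in $r\in[h_1/2,2h_1]$, uniformly for $h\in K$.

For $g\in W^{1,1}(0,1)$ we have

$$\|g(\cdot/r)\chi_{(0,r)}-g(\cdot/r')\chi_{(0,r')}\|_{L^1}\le(\|g\|_{L^\infty}+\|g'\|_{L^1})\,|r-r'| .$$

Since $\Pi$ is Lipschitz, this proves the claims on $w^h$, and it proves (3.2) for $r\in[h_1/2,2h_1]$. For the other values of $r$, the left-hand side of (3.2) is at most $u_b(r+h_1)\le3u_b|r-h_1|$. The claim on $z_h$ follows from

$$z_h=\big(\mathrm{Id}-S(p(h))\big)^{-1}\int_0^{h_1}S(p(h)-t)\,b\,w^h(t)\,dt .$$

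c) We first show that $c_h\ne\bar\psi_i$. Otherwise $\psi_h\equiv\bar\psi_i$ and $y_h\equiv\bar y_i$ on the arcs of mode $i$. For $i=0$ this gives $y_h(0)=y_h(h_1)=0$, which contradicts

$$(y_h(h_1),b)=\int_0^{h_1}u_h(t)\,(S(h_1-t)b,b)\,dt>0.$$

For $i=1$ it gives $S(h_0)\bar y_1=\bar y_1$, which contradicts $\bar y_1\ne0$.

Thus Theorem 2.2 applies at $(h_i,c_h)$, with slope

$$\mu_i(h)=\int_{I_i}\Big(\frac2{h_i^2}\|\tilde\psi_h'\|^2-U_i(\tilde\psi_h)\Big)dt<\rho_i .$$

This slope is locally Lipschitz in $h$, so $\gamma$ is uniform on $K$. Taking $c=c_h$ in the definition of $F(h')$ gives

$$F(h')\ge F(h)+\sum_{i=0}^1\big(\mu_i(h)(h_i'-h_i)+\gamma\,q(h_i'-h_i)\big).$$

Hence $F$ is strictly convex and has the continuous subgradient $(\mu_0,\mu_1)$, which is therefore its gradient. Finally, (3.3) follows from (1.4) and (2.3). □

Evening out the switching pattern therefore never increases the cost.

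**Theorem 3.2.** *Let a $T$-periodic process have $2N\ge2$ switchings per period, total off-time $Nh_0$ and total on-time $Nh_1$. Then*

$$J((0,T))\ge NF(h),$$

*with equality if and only if the process is a translate of the $h$-cycle.*

*Proof.* We sum (3.3) over the $2N$ arcs. The boundary terms cancel by periodicity. The linear terms cancel because $h_i$ is the mean length of the arcs of mode $i$. In the case of equality, every arc of mode $i$ has length $h_i$, and $u$ agrees with the pulse $w^h$ on every on-arc. These controls determine the periodic state. The converse is Lemma 3.1 a). □

In particular, $F(h)$ is the optimal value of the convex problem for $u$ with the switch $v_h$ fixed. To decide whether switching pays off, we define

$$\beta_c=\tfrac12\sup_h\big\{\rho_{\rm s}\,p(h)-F(h)\big\},\qquad \rho_{\rm box}=\min_{\theta\in[0,1],\ u\in[u_a,u_b]}\Big\{\tfrac12\|\theta u\Lambda^{-1}b-y_d\|^2+\theta\ell(u)\Big\}.$$

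The number $\rho_{\rm box}$ is the best stationary cost rate if $v\in[0,1]$ is allowed.

**Lemma 3.3.** *We have $0\le\beta_c<\infty$, and $\beta_c>0$ if and only if $\rho_{\rm box}<\rho_{\rm s}$. For $\beta<\beta_c$, the quotient $(F(h)+2\beta)/p(h)$ has a unique minimizer $h^*$, to which every minimizing sequence converges. With $P=p(h^*)$, the minimal value $\rho$ satisfies*

$$\rho_{\rm box}+2\beta/P\le\rho<\rho_{\rm s},\qquad \nabla F(h^*)=(\rho,\rho).$$

*Proof.* The competitor $\bar\psi_i+S(t)(c-\bar\psi_i)$ in (2.1) gives $e_i(r,c)\ge\rho_ir-C(c)$. The constant competitors $\bar\psi_0$ and $\bar\psi_1$ in (3.1) give two further bounds. Together they yield

$$F(h)\ge\rho_{\rm s}\,p(h)-C\min\{1,h_0,h_1\}.\tag{3.4}$$

So $\beta_c<\infty$. Since $F(h)\le Cp(h)$, letting $h\to0$ shows $\beta_c\ge0$.

The time average of a periodic state is $\Lambda^{-1}b$ times the average of $uv$. Jensen's inequality therefore gives $F(h)\ge\rho_{\rm box}\,p(h)$. Hence $\beta_c>0$ implies $\rho_{\rm box}<\rho_{\rm s}$.

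Conversely, suppose that $\rho_{\rm box}<\rho_{\rm s}$. Then it is attained at some $(\theta,u)$ with $0<\theta<1$. We use this constant $u$ and the switch $v_h$ with $h=\delta(1-\theta,\theta)$. By Parseval's identity in time, the mean square deviation of the periodic state from its average is at most $(u\|b\|\delta/2\pi)^2$. Theorem 3.2 gives $F(h)/p(h)\le\rho_{\rm box}+O(\delta^2)$, so $\beta_c>0$.

For $\beta<\beta_c$, the infimum $\rho$ of the quotient is below $\rho_{\rm s}$. By (3.4), the sublevel sets below $\rho_{\rm s}$ are compact in $(0,\infty)^2$. So minimizers exist. They are the zeros of the nonnegative, strictly convex function

$$G(h)=F(h)+2\beta-\rho\,p(h).\tag{3.5}$$

The remaining claims follow. □

We now pass to the duty cycle $\theta\in(0,1)$ and the frequency $\nu>0$, and set

$$\Phi(\theta,\nu)=\nu\,F\Big(\frac{1-\theta}\nu,\frac\theta\nu\Big)+2\beta\nu .$$

This is the first main result.

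**Theorem 3.4.** *The function $\Phi$ is strictly convex, and for all $T,\beta>0$,*

$$\frac{\mathrm{val}_{\rm per}(T)}T=\min\Big\{\rho_{\rm s},\ \inf\{\Phi(\theta,\nu):\ 0<\theta<1,\ \nu T\in\{1,2,\dots\}\}\Big\}.\tag{3.6}$$

*Every minimizer of the periodic problem with non-constant $v$ is a translate of the $h$-cycle, where $h=(1-\theta,\theta)/\nu$ and $(\theta,\nu)$ attains the infimum in (3.6).*

*a) If $\beta\ge\beta_c$, a steady state is optimal.*

*b) If $\beta<\beta_c$, the convex relaxation $\min\Phi$, without the condition on $\nu T$, has the value $\rho$ and the unique solution $(h_1^*/P,1/P)$. For $T\ge P$,*

$$0\le\mathrm{val}_{\rm per}(T)-\rho T\le C/T,$$

*and the gap vanishes exactly if $T/P$ is an integer. For such $T\ge P$, whether or not $T/P$ is an integer, a minimizer with non-constant $v$ has $\lfloor T/P\rfloor$ or $\lceil T/P\rceil$ cycles.*

*Proof.* The perspective $(x,\nu)\mapsto\nu(F(x/\nu)+2\beta)$ is strictly convex on every segment that does not lie on a ray through the origin. The function $\Phi$ is its restriction to the plane $x_0+x_1=1$, which contains no segment of such a ray.

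By (1.5), the best cost with constant $v$ is $\rho_{\rm s}T$. So (3.6) and the description of the minimizers follow from Theorem 3.2. If $\beta\ge\beta_c$, then $\Phi\ge\rho_{\rm s}$, which proves a).

In case b), Lemma 3.3 gives the solution of the relaxation. It also shows that the convex function $\inf_\theta\Phi(\theta,\nu)$ is minimal only at $\nu=1/P$. This function is then strictly monotone on either side of $1/P$, which determines the number of cycles and the case of a zero gap. Finally, let $N=\lfloor T/P\rfloor$ and $h=h^*T/(NP)$. Then

$$\mathrm{val}_{\rm per}(T)-\rho T\le NG(h)\le CN|h-h^*|^2\le C/N.\qquad\square$$

**Remark 3.5.** Replacing the arc lengths by their means preserves the number of switchings, the total on-time, and all lower and upper bounds on the lengths of on- and off-arcs. By Theorem 3.2, the reduction of the switching processes to $(\theta,\nu)$ remains exact under such constraints. They become linear. For example, minimum dwell times $r_0,r_1$ and a budget of $n_{\max}$ switchings read

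$$r_0\nu\le1-\theta,\qquad r_1\nu\le\theta,\qquad 2\nu T\le n_{\max}.$$

**Remark 3.6.** By Jensen's inequality, the periodic problem with $v\in[0,1]$ has the value $\rho_{\rm box}T$. For $\beta<\beta_c$, its gap is therefore at least $2\beta T/P$. It is solved by a constant $v\equiv\theta\in(0,1)$, and thresholding this solution gives a control that never switches.

**Example 3.7.** Let $u_a=u_b=u_{\rm ref}=1$. Let $\lambda_j$ be the eigenvalues of $\Lambda$, and let $b_j$ be the coefficients of $b$ in an orthonormal eigenbasis. Then (3.1) decouples, and as in [11, (3.6)] we find

$$F(h)=\rho_0h_0+\rho_1h_1-\sum_j\frac{b_j^2\,\lambda_j^{-3}}{\coth(\lambda_jh_0/2)+\coth(\lambda_jh_1/2)} .$$

For $y_d=\frac12\Lambda^{-1}b$ we get $\beta_c=\frac14(b,\Lambda^{-3}b)$. For $\beta<\beta_c$, the optimal duty cycle is $1/2$, and $P$ solves

$$\sum_jb_j^2\lambda_j^{-3}\Big(\tanh x_j-\frac{x_j}{\cosh^2x_j}\Big)=4\beta,\qquad x_j=\frac{\lambda_jP}4 .$$

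For $\Omega=\omega=(0,1)$ and $a=1$, the critical weight is $\beta_c=17/80640$.

## 4. Periodic turnpike for the initial value problem

We return to (1.1). Constants may depend on the data, but not on $T$ or on the minimizer under consideration.

Let $\tau_0<\dots<\tau_N$ be the times in $(0,T)$ at which $v$ jumps from $0$ to $1$. We call $(\tau_k,\tau_{k+1})$ the $k$-th cycle. Its off- and on-time form the pair $h^k$, and we write $J_k=J((\tau_k,\tau_{k+1}))$. At most four arcs lie outside the cycles. If there are fewer than two such jumps, we set $N=0$.

**Proposition 4.1.** *If $\beta\ge\beta_c$, then $|\mathrm{val}(T)-\rho_{\rm s}T|\le C$. If $\beta>\beta_c$, all minimizers satisfy $\mathrm{TV}(v)\le C$.*

*Proof.* Constant controls give $\mathrm{val}(T)\le\rho_{\rm s}T+C$. The multipliers $c_h=\int_0^\infty S(t)(y_h(t)-y_d)\,dt$ are bounded in $H$, uniformly in $h$. On the cycles we apply (3.3) with $h$ the mean of the $h^k$, and on the other arcs we apply (1.5). This bounds the cost of any process from below by $\rho_{\rm s}T+2N(\beta-\beta_c)-C$. □

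From now on let $\beta<\beta_c$. Let $K$ be the closed disc around $h^*$ with radius $\frac12\min\{h_0^*,h_1^*\}$, and put $c_*=c_{h^*}$. The numbers

$$\Gamma_i=e_i(h_i^*,c_*)+\beta-\rho h_i^*$$

satisfy $\Gamma_0+\Gamma_1=G(h^*)=0$. We sum (3.3) with $h=h^*$ over the arcs $I_j$, with modes $i_j$, of a feasible process. Its cost is then at least

$$\rho T-\beta+\sum_j\Gamma_{i_j}+(c_*,y_0-y(T))+\tfrac\kappa2\|y(T)-y_T\|^2+\gamma\sum_jq\big(|I_j|-h^*_{i_j}\big).\tag{4.1}$$

Since the modes alternate, $\sum_j\Gamma_{i_j}\in\{0,\Gamma_0,\Gamma_1\}$.

**Lemma 4.2.** *We have $|\mathrm{val}(T)-\rho T|\le C$. For every minimizer, all arcs have length at most $C$, and*

$$\sum_k|h^k-h^*|^2\le C,\qquad|\tau_n-\tau_m-(n-m)P|\le C\sqrt{n-m}\quad(0\le m<n\le N).\tag{4.2}$$

*In particular, $NP=T+O(\sqrt T)$ as $T\to\infty$.*

*Proof.* The controls $(u_{h^*},v_{h^*})$ produce the state $y_{h^*}(t)+S(t)(y_0-z_{h^*})$. Their cost is at most $\rho T+C$. Comparison with (4.1) gives the bound on the value, and it bounds the last sum in (4.1) for a minimizer. The other claims follow from the form of $q$ and the Cauchy–Schwarz inequality. □

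We fix a large $T$ and a minimizer. Its adjoint state

$$\psi(t)=\kappa S(T-t)(y(T)-y_T)+\int_t^TS(s-t)(y(s)-y_d)\,ds$$

is bounded in $H$. Let $w^k=u(\tau_k+\cdot)\chi_{(0,h_1^k)}$ be its $k$-th pulse. For $h\in K$ we measure the distance to the $h$-cycle by

$$d_k(h)=|h^k-h|+\|w^k-w^h\|_{L^1},\qquad\varepsilon_k(h)=\|y(\tau_k)-z_h\|+\|\psi(\tau_k)-c_h\| .$$

By Lemma 3.1 b), both are Lipschitz in $h$, uniformly in $k$.

**Lemma 4.3.** *There is $\gamma_1>0$ such that, for $h\in K$, $0\le k<N$ and $0\le m<n\le N$,*

$$J_k+(c_h,y(\tau_{k+1})-y(\tau_k))\ge F(h)+\nabla F(h)\cdot(h^k-h)+\gamma_1d_k(h)^2,\tag{4.3}$$

$$\sum_{k=m}^n\varepsilon_k(h)^2\le C\Big(\varepsilon_m(h)^2+\varepsilon_n(h)^2+\sum_{k=m}^{n-1}d_k(h)^2\Big).\tag{4.4}$$

*Proof.* We add (3.3) for the two arcs of the cycle. As their lengths are bounded, $q$ dominates a multiple of the square, and the $L^2$-norm dominates a multiple of the $L^1$-norm. With (3.2) we obtain (4.3).

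Put $p=p(h)$, $p_k=p(h^k)$, $x_k=\|y(\tau_k)-z_h\|$ and $r_k=\|\psi(\tau_k)-c_h\|$. Let $\tilde y$ be the state with initial value $z_h$ and the single pulse $w^h$ as input. Then $\tilde y=y_h$ on $[0,p]$, and

$$\|y(\tau_k+t)-\tilde y(t)\|\le e^{-\lambda t}x_k+\|b\|\,d_k(h),\qquad0\le t\le p_k .$$

Moreover,

$$\|\tilde y(p_k)-z_h\|+\|(S(p_k)-S(p))c_h\|\le C|p_k-p|.$$

For $|p_k-p|\le h_0/2$ this follows from the Lipschitz continuity of $S$. Otherwise it holds because the left-hand side is bounded. We compare the identities

$$\psi(\tau_k)=S(p_k)\psi(\tau_{k+1})+\int_0^{p_k}S(t)(y(\tau_k+t)-y_d)\,dt,\qquad c_h=S(p)c_h+\int_0^pS(t)(\tilde y(t)-y_d)\,dt,$$

and arrive at

$$x_{k+1}\le e^{-\lambda p_k}x_k+Cd_k(h),\qquad r_k\le e^{-\lambda p_k}r_{k+1}+C(x_k+d_k(h)).$$

By (4.2), a product of $j$ consecutive factors $e^{-\lambda p_k}$ is at most $Ce^{-\lambda Pj/2}$. We iterate the first inequality forward from $m$ and the second backward from $n$. Young's convolution inequality then gives (4.4). □

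The next lemma replaces part of the minimizer by a regular pattern.

**Lemma 4.4.** *Let $h\in K$, $0\le m<n\le N$, let $n'\ge1$ be an integer, and set $T'=T-(\tau_n-\tau_m)+n'p(h)$. Then*

$$
\begin{aligned}
\mathrm{val}(T')-\mathrm{val}(T)\le{}& n'(F(h)+2\beta)-\sum_{k=m}^{n-1}(J_k+2\beta)-(c_h,y(\tau_n)-y(\tau_m))\\&+C\big(\varepsilon_m(h)^2+\varepsilon_n(h)^2\big).
\end{aligned}\tag{4.5}
$$

*Proof.* We replace the controls on $(\tau_m,\tau_n)$ by $n'$ periods of $(u_h,v_h)$ and shift the remaining controls accordingly. Let $\delta=y(\tau_m)-z_h$ and $\delta'=S(n'p(h))\delta$. On the inserted part the state is $y_h(t)+S(t)\delta$. Since $\psi_h$ solves the adjoint equation $-\psi_h'+\Lambda\psi_h=y_h-y_d$, the running cost there is

$$n'F(h)+(c_h,\delta-\delta')+O(\|\delta\|^2).$$

The remaining part starts from $y(\tau_n)+\xi$, where $\xi=z_h+\delta'-y(\tau_n)$. Its cost, including the terminal term, changes by $(\psi(\tau_n),\xi)+O(\|\xi\|^2)$. The linear terms add up to

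$$(c_h,y(\tau_m)-y(\tau_n))+(\psi(\tau_n)-c_h,\xi).$$

Since $\|\delta\|\le\varepsilon_m(h)$ and $\|\xi\|\le\varepsilon_m(h)+\varepsilon_n(h)$, the claim follows. □

We can now prove the second main result.

**Theorem 4.5.** *Let $0<\beta<\beta_c$. There are $T_0,C,\eta>0$ and $\mathcal E_\infty\in\mathbb R$ such that, for $T\ge T_0$,*

$$|\mathrm{val}(T)-\rho T-\mathcal E_\infty|\le C/T .\tag{4.6}$$

*For every global minimizer of (1.1) there are $h^T\in K$ and $\tau\in\mathbb R$ such that*

$$|h^T-h^*|\le C/T,\qquad|N-T/P|\le C,\tag{4.7}$$

$$|\tau_k-\tau-k\,p(h^T)|+d_k(h^T)\le Ce^{-\eta\min\{k,N-k\}},\qquad0\le k<N,\tag{4.8}$$

$$\|y(t)-y_{h^T}(t-\tau)\|\le C\big(e^{-\eta t}+e^{-\eta(T-t)}\big),\qquad0\le t\le T.\tag{4.9}$$

*Proof.* Put $A_k(h)=d_k(h)^2+\varepsilon_k(h)^2$ for $0\le k<N$. Then

$$|h^k-h|^2\le A_k(h),\qquad A_k(h')\le2A_k(h)+C|h'-h|^2.\tag{4.10}$$

For $h=h^*$, inequality (4.3) reads

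$$J_k+2\beta+(c_*,y(\tau_{k+1})-y(\tau_k))\ge\rho\,p(h^k)+\gamma_1d_k(h^*)^2 .\tag{4.11}$$

Summing over $k$ and using Lemma 4.2 and (4.4), we get

$$\sum_{k=0}^{N-1}A_k(h^*)\le C.\tag{4.12}$$

*Step 1: Interior estimate.* Let $0\le m<n<N$, and let $\bar h$ be the mean of $h^m,\dots,h^{n-1}$. By (4.2), $\bar h\in K$ whenever $n-m\ge l_0$, for a fixed $l_0$. We apply (4.5) with $h=\bar h$ and $n'=n-m$, so that $T'=T$. When we insert (4.3), the linear terms cancel. Together with (4.4), this gives

$$\sum_{k=m}^nA_k(\bar h)\le C\big(A_m(\bar h)+A_n(\bar h)\big).\tag{4.13}$$

*Step 2: Exponential decay.* Let $Y(m,n)=\min_{h\in K}\sum_{k=m}^nA_k(h)$, and let $\hat h$ attain this minimum. Suppose that $l\ge l_0$ and $n-m\ge3l$. There are indices $m'\in[m,m+l)$ and $n'\in(n-l,n]$ with

$$A_{m'}(\hat h)+A_{n'}(\hat h)\le Y(m,n)/l.$$

The mean $\bar h$ of $h^{m'},\dots,h^{n'-1}$ satisfies $|\bar h-\hat h|^2\le Y(m,n)/l$, because $n'-m'\ge l$. By (4.13) and (4.10),

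$$Y(m+l,n-l)\le\sum_{k=m'}^{n'}A_k(\bar h)\le\frac Cl\,Y(m,n).$$

We fix $l$ so that $C/l\le1/2$. Starting from (4.12), we obtain $Y(jl,N-1-jl)\le C2^{-j}$ up to the first index $j=j_*$ with $N-1-2jl<3l$.

Let $h^{(j)}$ be the corresponding minimizers. The index ranges are nested and nonempty, so (4.10) gives $|h^{(j+1)}-h^{(j)}|\le C2^{-j/2}$. With $h^T=h^{(j_*)}$ we conclude that $|h^T-h^{(j)}|\le C2^{-j/2}$. Hence, for some $\eta>0$,

$$A_k(h^T)^{1/2}\le Ce^{-\eta\min\{k,N-k\}}.\tag{4.14}$$

We define $\tau=\tau_{k_0}-k_0\,p(h^T)$ with $k_0=\lfloor N/2\rfloor$. Summing the differences $p(h^k)-p(h^T)$ outward from $k_0$ gives (4.8).

*Step 3: Changing the number of cycles.* Put $\mathcal E(T)=\mathrm{val}(T)-\rho T$. By (4.12) there are $m\le N/3$ and $n\in[2N/3,N)$ with $A_m(h^*)+A_n(h^*)\le C/T$. For large $T$, Lemma 4.2 gives $\Theta:=\tau_n-\tau_m\ge T/4$. Given $T'\ge7T/8$, we set

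$$\Theta'=\Theta+T'-T\ge T/8,\qquad n'=\lfloor\Theta'/P\rfloor,\qquad h=\frac{\Theta'}{n'P}\,h^* .$$

Then $n'p(h)=\Theta'$ and $|h-h^*|\le C/n'\le C/T$. With $G$ from (3.5), it follows that

$$n'(F(h)+2\beta)=\rho\,\Theta'+n'G(h)\le\rho\,\Theta'+C/T .$$

In (4.5) we may replace $c_h$ by $c_*$ at the price of an error $C/T$. The last term there is at most $C/T$, by (4.10). Inserting (4.11), we find

$$\mathcal E(T')\le\mathcal E(T)+\frac CT-\gamma_1\sum_{k=m}^{n-1}d_k(h^*)^2 .\tag{4.15}$$

Hence $|\mathcal E(T')-\mathcal E(T)|\le C/T$ for $T\le T'\le8T/7$. Summing along a geometric sequence of horizons proves (4.6).

*Step 4: Conclusion.* For $T'=T$, inequality (4.15) yields an index $k\in[N/3,2N/3)$ with $|h^k-h^*|\le C/T$. By (4.14), $|h^T-h^*|\le C/T$. Summing the cycle lengths now gives $\tau_k=kP+O(1)$ for all $k$, and in particular $T=NP+O(1)$. This proves (4.7).

By (4.8) and the bounded variation of the pulses, the inputs $uv$ and $(u_{h^T}v_{h^T})(\cdot-\tau)$ differ on the $k$-th cycle by at most $Ce^{-\eta\min\{k,N-k\}}$ in $L^1$. The variation of constants formula gives (4.9), after decreasing $\eta$. □

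The orbit in (4.9) is not the optimal cycle itself. The two boundary layers may prefer phases that do not fit together, and the minimizer then spreads the mismatch over all cycles.

**Theorem 4.6.** *Let $0<\beta<\beta_c$ and $\kappa>0$. There are $y_0,y_T\in H$, a constant $c_0>0$ and arbitrarily large horizons $T$ such that*

$$\mathrm{val}(T)-\rho T-\mathcal E_\infty\ge c_0/T\qquad\text{and}\qquad|p(h^T)-P|\ge c_0/T$$

*for every minimizer.*

*Proof.* Choose $i$ with $\Gamma_i\le0$. Let $y_0$ and $z$ be the states of the $h^*$-cycle at the beginning and at the end of an arc of mode $i$. Set $y_T=z-c_*/\kappa$. Then $z$ minimizes $\frac\kappa2\|\cdot-y_T\|^2-(c_*,\cdot)$. By (4.1), every feasible process costs at least

$$\rho T+B+\gamma\sum_jq(\delta_j),\qquad\delta_j=|I_j|-h^*_{i_j},$$

where

$$B=\Gamma_i-\beta+(c_*,y_0-z)+\tfrac\kappa2\|z-y_T\|^2.$$

If $T-h_i^*$ is a multiple of $P$, the $h^*$-cycle costs exactly $\rho T+B$. So $\mathcal E_\infty=B$. By (4.6), minimizers satisfy $\sum_j\delta_j^2\le C/T$ for all large $T$.

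There are arbitrarily large $T$ at distance at least $P/6$ from the set $\{0,h_0^*,h_1^*\}+P\mathbb Z$. The number $\sum_jh^*_{i_j}$ lies in this set. For these $T$ we therefore have $|\sum_j\delta_j|\ge P/6$. There are at most $CT$ arcs, so $\sum_j\delta_j^2\ge c/T$ for some $c>0$. This proves the first claim.

The arcs outside the cycles contribute $O(T^{-1/2})$ to $\sum_j\delta_j$. Moreover, (4.7) and (4.8) give

$$\sum_k|p(h^k)-p(h^T)|\le C\sum_k\min\big\{T^{-1/2},e^{-\eta\min\{k,N-k\}}\big\}=O(T^{-1/2}\log T).$$

Hence $N|p(h^T)-P|\ge P/6-o(1)$, which proves the second claim. □

## 5. Conclusion and outlook

For time-independent data, the nonlinear continuous-or-off tracking problem has a hidden convex structure. The relevant variables are duty cycle and frequency. One convex problem in these variables determines the time-periodic minimizers, together with a comparison against the two steady states and the choice of an integer number of cycles. Below the critical weight, it also gives the long-run cost and the interior switching pattern of every minimizer of the initial value problem. Each evaluation of its objective requires one convex optimal control problem over a single period.

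The proofs use that $\Lambda$ is self-adjoint, that the whole state is observed in $L^2(\Omega)$, and that there are only two modes. The first two properties make the action invariant under time reversal, which allows the same multiplier at every switching time. We do not know whether the results persist with advection, partial observation or nonlinear dynamics. Several independent switches and time-dependent targets also remain open, as does the structure of the minimizers of (1.1) at $\beta=\beta_c$.
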